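# A Short Proof of the Target Interval Policy for Data Trading with Rollover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some mobile operators let subscribers trade data, and some let unused data roll over to the next month. For a user with both services, the main theorem of Wang, Gao, Huang and Shou (INFOCOM 2019) says that a target interval policy is optimal: buy up to one threshold, sell down to another, and do not trade in between. We give a short, self-contained proof. It applies whenever the user's dynamic program is well posed and selling prices are nonnegative and exceed neither the buying price nor the overage fee. The original statement leaves these conditions implicit, and we show that it fails if either upper bound is removed. We describe the state by the short-term volume and the total volume, and subtract the value function from the worth of the total volume at the overage fee. One induction shows that this difference is convex and nondecreasing, and the policies with and without rollover both follow.

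## I. Introduction

### A. Background and Motivation

A monthly data cap rarely matches what a subscriber consumes. A *data trading market* lets the user correct the mismatch by buying and selling. A *rollover mechanism* keeps the unused part of the cap valid for one more month. Wang *et al.* [1] modeled the two services together. Their main result, Theorem 2 of [1] together with its no-rollover version Theorem 1, describes the optimal trade in every slot by two thresholds.

Such thresholds follow quickly once the user's expected payoff is known to be concave in the volume $\bar z$ held after trading. Rollover makes this concavity the difficult step. If the user starts with $q$ units that are eligible for rollover and then consumes $x$ units, the eligible volume becomes
$$\min\{q,(\bar z-x)^+\}.$$
This is neither convex nor concave in $\bar z$, so concavity of the next slot's value function is not enough for an induction.

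**Question 1.** *Is there an elementary property that passes from each slot to the previous one, including across the end of a month?*

The theorems in [1] are also stated without conditions on the prices.

**Question 2.** *Which price conditions does the target interval policy rely on?*

### B. Key Results and Contributions

- *A Single Induction:* For a well-posed problem with prices $0\le p^s\le\min\{p^b,\pi\}$, we prove Theorems 1 and 2 of [1]. Here $p^s$, $p^b$ and $\pi$ are the selling price, the buying price and the overage fee. The induction hypothesis is only that one function is convex and nondecreasing. The induction uses no derivatives or thresholds, and it does not split into buying, holding and selling regions.
- *Impact of Rollover:* Under the same conditions, and with the same price beliefs in the months being compared, we recover the conclusion of [1] that rollover weakly raises both thresholds.
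- *Role of the Prices:* Two examples show that the theorems are false without $p^s\le\pi$ and without $p^s\le p^b$.

We do not treat the operator's pricing problem, or the further orderings of the thresholds in time given in [1].

### C. Related Literature

The closest work is [1]. It defers its proofs to a technical report [2], which we were unable to consult, and we know of no later proof. Our comparison rests on the outline left as comments in the arXiv source file of [1]. That outline solves the last slot by quantile equations and builds auxiliary functions by differentiating the expected value function. It then carries first-order equations for both thresholds, and their order in time, through a backward induction. The procedure is repeated for the months with rollover.

Two-threshold policies are classical when stock can be adjusted both ways at linear prices. Eberly and Van Mieghem [3] obtained them for investment, and Gong and Zhou [4] for emission allowances. Anunrojwong *et al.* [5, App. E.2] recently derived them from concavity for trading with storage. Our last step, from concavity to thresholds, is this standard argument.

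Stocks with several expiry dates are the subject of perishable inventory theory, going back to Fries [6] and Nahmias [7]. Chen *et al.* [8] simplified its structural results using $L^\natural$-concavity, which combines concavity with a lattice property. Table I summarizes these approaches.

**Table I: Related structural results.**

| Reference | Buying and selling | Several expiry dates | Main tool |
|---|:-:|:-:|---|
| [3]–[5] | √ | × | concavity or convexity |
| [6], [7] | × | √ | bounds on derivatives |
| [8] | ordering and disposal | √ | $L^\natural$-concavity |
| [1] (outline) | √ | √ | first-order equations |
| **This paper** | √ | √ | convexity and monotonicity |

We borrow two devices from inventory theory. Partial sums of the stock serve as coordinates in Zipkin [9] and in [8]. Shifting a value function by a linear term is associated with Veinott [10]; see Zhang *et al.* [11, Sec. 3.1] for a perishable version. The usual shift is by the purchase cost. Our observation is that, in partial sums, a shift by the *overage fee* reduces the present problem to the composition rule for convex nondecreasing functions. No result of the cited papers is used in our proofs.

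Section II sets up the model and Section III states the results. Section IV proves them, Section V gives the examples, and Section VI concludes.

## II. System Model

We use the model of [1] for one user, and write $w^+=\max\{w,0\}$.

### A. Wireless Data Services

A contract has $M$ months of $K$ slots each. Slot $k$ of month $m$ has index $t=K(m-1)+k$, and the last slot is $T=KM$. The plan has a finite monthly cap $Q\ge0$ and charges $\pi$ per unit of overage.

The user holds $e\ge0$ units of *short-term* data and $q\in[0,Q]$ units of *long-term* data, for a total of $z=e+q$. Purchased data is short-term, and short-term data is sold and consumed first. When a month ends, the short-term data expires, the long-term data becomes short-term, and $Q$ new long-term units arrive.

### B. Mobile User's Decisions

*1) Trading and Consumption:* The user observes the prices $\mathbf p=(p^s,p^b)$ and buys a net amount $a\ge-z$ at cost
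$$c(a)=p^b a^+-p^s(-a)^+.$$
The total volume becomes $\bar z=z+a$. A random demand $x\ge0$ then arrives, drawn independently from the same distribution in every slot. It yields utility $u(x)$ and an overage charge $\pi(x-\bar z)^+$.

Trading leaves $(e+a)^+$ short-term units, and $((e+a)^+-x)^+=(e+a-x)^+$. The volumes at the end of the slot, given by Eqs. (1)–(3) of [1], are therefore
$$\hat e=(e+a-x)^+,\qquad \hat z=(z+a-x)^+,\qquad \hat q=\hat z-\hat e=\min\{q,\hat z\}. \tag{1}$$
Since $e+a=\bar z-q$, they are determined by $\bar z$, $q$ and $x$.

*2) Multi-slot Problem:* As in [1], the user averages over future prices with prior beliefs, which may differ from slot to slot, and discounts by $\delta\in(0,1)$. Problem 1 of [1] can be written as follows.

**Problem 1 (Multi-Slot Data Trading).** *The value function is*
$$V_t(e,q,\mathbf p)=\max_{\bar z\ge0}\big\{G_t(\bar z,q)-c(\bar z-e-q)\big\}, \tag{2}$$
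*where the expected payoff after trading is*
$$G_t(\bar z,q)=\mathbb E\big[u(x)-\pi(x-\bar z)^++H_t(\hat e,\hat q)\big], \tag{3}$$
*and the value at the end of the slot is*
$$H_t(e,q)=\begin{cases}
0, & t=T,\\
\delta\,\mathbb E\,V_{t+1}(e,q,\mathbf p_{t+1}), & k<K,\\
\delta\,\mathbb E\,V_{t+1}(q,Q,\mathbf p_{t+1}), & k=K,\ m<M.
\end{cases} \tag{4}$$

*3) Standing Assumptions:*

- **(A1)** The problem is well posed: the expectations above exist and are finite, as do $\mathbb E x$ and $\mathbb E u(x)$, and the maxima are attained.
- **(A2)** Every price pair that can occur satisfies $0\le p^s\le p^b$ and $p^s\le\pi$.

The formulation in [1] presupposes (A1). Assumption (A2) says that the operator's margin is nonnegative, and that a user cannot gain by selling a unit and then consuming it as overage. The numerical values $p^s=10$, $p^b=15$ and $\pi=30$ in [1] satisfy it. We need neither a density for $x$ nor concavity of $u$.

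Under (A2), the cost $c(a)=\max\{p^sa,p^ba\}$ is convex and nondecreasing. In particular, (2) shows that
$$V_t(e,q,\mathbf p)\ \text{ is nondecreasing in } e. \tag{5}$$

## III. User's Trading Policy

For $0\le L\le U\le\infty$ with $L$ finite, the *target interval policy* with thresholds $L$ and $U$ chooses
$$\bar z^*=\begin{cases}
L, & e+q<L,\\
e+q, & L\le e+q\le U,\\
U, & e+q>U.
\end{cases} \tag{6}$$
The value $U=\infty$ means that the user does not sell at the current price. In both theorems, (6) is the smallest optimal action if there are several.

### A. Plain Trading

Nothing rolls over from the last month of the contract.

**Theorem 1 (Plain Trading Policy).** *Assume (A1) and (A2). For every slot $k$ of month $M$, there are thresholds $L^{\rm Plain}_{k,M}(p^b)\le U^{\rm Plain}_{k,M}(p^s)$, independent of $e$ and $q$, for which (6) is optimal.*

In this month only the total volume matters to the user.

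### B. Rollover-involved Trading

In earlier months, long-term data keeps some value after the month ends.

**Theorem 2 (Rollover-involved Trading Policy).** *Assume (A1) and (A2). For every slot $k$ of a month $m<M$, there are thresholds $L^{\rm Roll}_{k,m}(p^b,q)\le U^{\rm Roll}_{k,m}(p^s,q)$, independent of $e$, for which (6) is optimal.*

The policy has the same form, but the interval may now move with the long-term volume.

### C. Impact of Rollover Mechanism

**Corollary 1.** *Assume (A1) and (A2).*

1. *Each threshold is nonincreasing in its price.*
2. *If the price beliefs for slots $k+1,\dots,K$ are the same in months $m$ and $M$, then*
$$L^{\rm Roll}_{k,m}(p^b,q)\ge L^{\rm Plain}_{k,M}(p^b),\qquad U^{\rm Roll}_{k,m}(p^s,q)\ge U^{\rm Plain}_{k,M}(p^s),$$
*with equality when $q=0$.*

So with equal volumes, prices and beliefs, a user with rollover buys at least as much, and sells at most as much, as a user without it.

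## IV. Proofs

### A. Change of Coordinates

In the coordinates $(e,z)$, both components of the transition (1) are convex and nondecreasing. We therefore work on the convex set
$$S=\{(e,z):0\le e\le z\le e+Q\},$$
ordered componentwise, and define
$$C_t(e,z,\mathbf p)=\pi z-V_t(e,z-e,\mathbf p),\qquad D_t(e,z)=\pi z-H_t(e,z-e).$$
Let $\kappa=\mathbb E[u(x)-\pi x]$. Substituting $(x-\bar z)^+=\hat z-\bar z+x$ in (3) gives
$$G_t(\bar z,q)=\kappa+\pi\bar z-\mathbb E\,D_t\big((\bar z-q-x)^+,(\bar z-x)^+\big). \tag{7}$$
With $\bar z=z+a$, the recursion (2) becomes
$$C_t(e,z,\mathbf p)=\min_{a\in\mathbb R}\Big\{c(a)-\pi a+\mathbb E\,D_t\big((e+a-x)^+,(z+a-x)^+\big)\Big\}-\kappa. \tag{8}$$
We have dropped the constraint $a\ge-z$, which does not change the minimum. Indeed, for $a\le-z$ the expression in braces equals $(p^s-\pi)a+D_t(0,0)$. Since $p^s\le\pi$, this is smallest at $a=-z$.

### B. The Induction

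**Lemma 1.** *Under (A1) and (A2), the functions $D_t$ and $C_t(\cdot,\cdot,\mathbf p)$ are convex and nondecreasing on $S$, for every $t$ and $\mathbf p$.*

*Proof.* We argue backward from $D_T(e,z)=\pi z$.

*From $D_t$ to $C_t$.* For each $x$, the map $(e,z,a)\mapsto((e+a-x)^+,(z+a-x)^+)$ sends $S\times\mathbb R$ into $S$ and has convex nondecreasing components. Its composition with the convex nondecreasing function $D_t$ is again convex and nondecreasing. Hence the expression in braces in (8) is jointly convex in $(e,z,a)$ and nondecreasing in $(e,z)$. Minimizing over $a\in\mathbb R$ preserves both properties in $(e,z)$.

*From $C_{t+1}$ to $D_t$ within a month.* By (4),
$$D_t(e,z)=(1-\delta)\pi z+\delta\,\mathbb E\,C_{t+1}(e,z,\mathbf p_{t+1}),$$
which is convex and nondecreasing.

*From $C_{t+1}$ to $D_t$ at the end of a month.* Now $D_t(e,z)=\pi z-R(z-e)$, where for $r\ge0$
$$R(r)=\delta\,\mathbb E\,V_{t+1}(r,Q,\mathbf p_{t+1})=\delta\pi(r+Q)-\delta\,\mathbb E\,C_{t+1}(r,r+Q,\mathbf p_{t+1}).$$
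By the first expression and (5), $R$ is nondecreasing. By the second, $R$ is concave and grows at rate at most $\pi$. Thus $D_t$ is convex. It is also nondecreasing, because $(e,z)\le(e',z')$ in $S$ implies
$$R(z'-e')\le R(z'-e)\le R(z-e)+\pi(z'-z).\qquad\blacksquare$$

### C. The Thresholds

*Proof of Theorems 1 and 2.* By Lemma 1 and the same composition rule, the right side of (7) is a finite concave function of $\bar z\in\mathbb R$. So $G_t(\cdot,q)$ is continuous and has a nonincreasing right derivative $G_t'(\cdot,q)$. With $\inf\emptyset=\infty$, define
$$\Theta_t(p,q)=\inf\{y\ge0:G_t'(y,q)\le p\},\qquad L=\Theta_t(p^b,q),\qquad U=\Theta_t(p^s,q). \tag{9}$$
Since $p^s\le p^b$, we have $L\le U$.

At $\bar z=y$, the objective in (2) has right derivative $G_t'(y,q)-p^s$ if $y<z$, and $G_t'(y,q)-p^b$ if $y\ge z$. By (9), this derivative is positive if $y<L$ or $y<\min\{z,U\}$. It is nonpositive if $y>U$ or $y>\max\{z,L\}$. The objective therefore increases strictly up to
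$$\max\{L,\min\{z,U\}\}=\min\{U,\max\{z,L\}\}$$
and is nonincreasing afterwards. The maximum is attained by (A1), so this point is finite, and hence so is $L$. The point is the smallest maximizer and equals (6). This proves Theorem 2.

The argument applies to month $M$ as well, so for Theorem 1 it remains to see that $G_t$ does not depend on $q$ there. If $H_t(e,q)$ depends only on $e+q$, then $G_t$ is independent of $q$ by (3), and $V_t$ depends on the volumes only through $e+q$ by (2). By (4), the same then holds for $H_{t-1}$ if slot $t-1$ is in the same month. Starting from $H_T=0$ proves Theorem 1. $\blacksquare$

### D. Impact of Rollover

*Proof of Corollary 1.* Part 1 is immediate from (9).

For Part 2, first let $q=0$. The long-term volume then stays zero for the rest of the month, so the value at the end of the month is a constant. With equal beliefs, (2)–(4) show that the functions $G_t(\cdot,0)$ for slot $k$ of months $m$ and $M$ differ by a constant. Their thresholds agree.

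By (9), it remains to prove $G_t'(y,q)\ge G_t'(y,0)$. For $z\ge q$, set
$$\Delta_t(z,q)=H_t(z-q,q)-H_t(z,0)=D_t(z,z)-D_t(z-q,z).$$
This is nondecreasing in $q$ by Lemma 1. We show, backward through the month, that it is also nondecreasing in $z$. For $k=K$ it does not depend on $z$. If the claim holds in slot $t$, then
$$G_t(y,q)-G_t(y,0)=\mathbb E\,\Delta_t\big((y-x)^+,\min\{q,(y-x)^+\}\big)$$
is nondecreasing in $y$, which gives $G_t'(y,q)\ge G_t'(y,0)$.

Substituting (6) in (2) shows that $z\mapsto V_t(z-q,q,\mathbf p)$ is continuous, and that its right derivative is $G_t'(z,q)$ truncated to $[p^s,p^b]$. Hence $V_t(z-q,q,\mathbf p)-V_t(z,0,\mathbf p)$ is nondecreasing in $z$. By (4), the claim holds in the preceding slot of the month. $\blacksquare$

## V. Numerical Examples

The following examples show that neither upper bound on $p^s$ in (A2) can be omitted. In both, $\pi=1$, the demand is uniform on $[0,1]$, and we examine states with $q=0$. Taking $M=1$ gives counterexamples for plain trading, and $M\ge2$ gives them for rollover-involved trading.

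### A. Selling Price Above the Overage Fee

Let $K=2$ and $\delta=1/2$. Let the prices be $(2,5)$ in slot 1 and $(8,8)$ in all later slots.

For $t\ge2$, backward induction gives $V_t=8(e+q)+\text{const}$. At each step $G_t(\cdot,q)$ has slope at most $4$, so the user sells everything. It follows that
$$G_1(y,q)=\text{const}-\mathbb E(x-y)^++4\,\mathbb E(y-x)^+.$$
This also has slope at most $4$, so the user never buys at price $5$, and (A1) holds.

On $[0,1]$ we have $G_1(y,q)=\text{const}+y+\tfrac32y^2$. A user holding $z\le1$ thus maximizes $\tfrac32y^2-y$ over $y\in[0,z]$. For $z=\tfrac12$ the unique optimum is $y=0$, which forces $U=0$. For $z=1$ the unique optimum is $y=1$, which contradicts $U=0$. No target interval policy is optimal.

### B. Selling Price Above the Buying Price

Let $K=1$. Let the prices be $(\tfrac12,\tfrac14)$ in slot 1 and $(1,1)$ in any later slots. Each $G_t(\cdot,q)$ is continuous and constant beyond $q+1$, so (A1) holds.

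Here $G_1'(y,0)=(1-y)^+$. For $z=0$ the unique optimum is to buy up to $\tfrac34$. For $z=1$ it is to sell down to $\tfrac12$. This forces $L=\tfrac34>\tfrac12=U$, contrary to $L\le U$.

## VI. Conclusion

We proved the target interval theorems of [1] for well-posed problems with $0\le p^s\le\min\{p^b,\pi\}$, and showed that they fail without either upper bound. The proof rests on one property: as a function of the short-term and total volumes, $\pi z-V_t$ is convex and nondecreasing. Trading, consumption and rollover together preserve this property, so the thresholds only need to be read off once, after the induction is complete.
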